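# Doubly Robust Regret Regression for Solving Games: Sound Function Approximation Beyond Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression counterfactual regret minimization (RCFR) replaces a table of regrets with a learned model, and is usually seen as a generalization of abstraction. A perfect-recall abstraction, however coarse, guarantees that the learner does as well as any strategy it can express. We show that least-squares $f$-RCFR with an intercept has this guarantee only when its features are an abstraction. With any other features it can fail to learn a dominant action. We then repair the algorithm by fitting the model to the *interval* between the regret matching and regret matching$^+$ targets. Regret against any strategy is then at most the tabular bound plus a **product** of two errors: the regression residual, and the distance from the strategy's realization plan to the feature space. This holds for every differentiable model with a linear output layer, at any stationary point of its loss. The algorithm therefore competes with every strategy in its feature space even when regrets cannot be predicted. The product is optimal up to a factor of $\sqrt2$ for learners with sublinear memory. Replacing the feature space by the class of ReLU policies makes the problem exponentially hard for statistical query algorithms.

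## 1 Introduction

**Counterfactual regret minimization (CFR)** [1] solves an imperfect-information game by keeping one regret for each information state and action. When this table is too large, the classical remedy is **abstraction**, which merges states into buckets that share a policy. An abstraction with perfect recall is *sound*: the learner has no regret against any strategy that the buckets can express. Against a best-responding opponent, it finds the least exploitable such strategy [2].

**Regression CFR (RCFR)** [3, 4] and its neural descendants [5, 6] predict the regrets with a model. D'Orazio, Morrill, Wright and Bowling [7] extended RCFR to general **link functions** $f$, building on $(\Phi,f)$-regret matching [8]. They bounded the exploitability of the resulting **$f$-RCFR** by the error in its predictions. In their experiments with fixed linear features, exploitability reaches a plateau, and the link with the lower plateau depends on the game and the features.

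Such bounds are informative only if regrets are predicted well against the opponents met during training. They leave a basic question open. If a small model can express a good strategy, will the algorithm find one as good?

For $f$-RCFR the answer is no, under both the polynomial and the exponential links. Take three states with a scalar feature equal to $-1,0,1$ and an intercept. Let one action be better by $0.1$, $0.1$ and $1.1$ at these states. The least-squares line is negative at the first state, so the learner never favors the dominant action there. We show that such a failure exists for every feature space with an intercept that is not an abstraction (Theorem 5).

Our main result is that a change of loss restores soundness for all features. Regret matching [9] adds the new regret to the old estimate, while regret matching$^+$ [10] first clips the old estimate at zero. We penalize a prediction only for lying outside the interval between these two targets. With a linear feature space $V$, the average regret against any strategy $x$ satisfies

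$$
\text{average regret}\;\le\;O(T^{-1/2})+\operatorname{dist}(x,V)\cdot\frac1T\sum_{t=1}^T\operatorname{dist}(\rho_t,V),
$$

where $\rho_t$ is the regret vector of round $t$ (Theorem 1). The error term vanishes when either factor does, and it is second order when both are small. For a neural network, $V$ becomes the tangent space at the trained weights and the second factor becomes the training residual.

Against best responses, this algorithm matches the least exploitable strategy in $V$. In regularized self-play it converges whenever the solution lies in $V$, in time that does not depend on the number of chance outcomes. We also give versions for the other links of [7] and prove two lower bounds.

Several ingredients have precedents.

- Bootstrapped regret targets appear in [4, 6].
- Error bounds of product form are called **doubly robust** in statistics [11] and off-policy evaluation [12].
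- Bounds linear in a per-round regression error are known for Politex [13] and natural policy gradient [14].
- Projected gradient ascent [15] competes with the strategies in $V$, and time-selection methods [16] handle nonnegative combinations of nonnegative features. Neither guarantee improves when regrets are easy to predict.
- Bounds for imperfect-recall abstractions [17, 18] require merged states to be similar.

To our knowledge, the interval loss and the product bound for regret minimization are new.

Section 2 treats online decision problems and Section 3 treats games. Section 4 gives the lower bounds.

## 2 Online Decision Problems

### 2.1 Background

#### 2.1.1 Regret

In an **online decision problem**, a learner repeatedly chooses a policy $\sigma_t$ and then observes a reward function. This produces an instantaneous regret $\bar\rho_t(j)$ for each index $j$ in a finite set $\mathcal J$. In $(\Phi,f)$-regret matching, $\mathcal J=\Phi$ is a set of action transformations and $\bar\rho_t(\phi)$ is the expected gain from applying $\phi$ to $\sigma_t$. This covers external and internal regret. In Section 3, $\mathcal J$ is the set of state–action pairs.

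We use one property of these settings. For every $Y\in\mathbb R_+^{\mathcal J}$ there is a policy, which we say **matches** $Y$, such that $\sum_jY(j)\bar\rho_t(j)=0$ for every reward function (Appendix A).

Fix positive regression weights $\nu(j)$. Unweighted regression corresponds to $\nu\equiv1$. Define

$$
\langle v,w\rangle=\sum_j\nu(j)v(j)w(j),\qquad \rho_t=\bar\rho_t/\nu,\qquad R_T=\sum_{t=1}^T\rho_t .
$$

Unsubscripted norms, distances and projections refer to this inner product. A policy matching $Y$ satisfies the **Blackwell condition**

$$
\langle Y,\rho_t\rangle=0. \tag{1}
$$

A **comparator** is any $x\in\mathbb R_+^{\mathcal J}$, and the regret against it is $\langle x,R_T\rangle$. Vector inequalities are entrywise, $v^+=\max\{v,0\}$, and $v^-=v^+-v$.

#### 2.1.2 Regression

We fit models to sets of acceptable targets.

**Definition 1 (Stationary fit).** Let $\mathcal Y\subset\mathbb R^{\mathcal J}$ be compact and convex. For a vector $v$, let $y$ be the nearest point of $\mathcal Y$ and call $e=y-v$ the **residual**. We call $v$ a **stationary fit** to $\mathcal Y$ with **feature space** $V$ if $V$ is a linear subspace, $v\in V$, and $e\perp V$.

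For a differentiable model $\theta\mapsto v_\theta$, the partial derivatives of $\frac12\operatorname{dist}(v_\theta,\mathcal Y)^2$ are $-\langle\partial v_\theta/\partial\theta_k,e\rangle$. The definition therefore covers the following cases.

- A linear model that minimizes the loss, with $V$ the span of its features.
- A regression tree with optimal leaf values, with $V$ the span of its leaf indicators.
- A network with an optimal linear output layer, with $V$ the span of its last hidden units.
- A network with a linear output layer at any stationary point, with $V$ the span of all the partial derivatives. Here $v\in V$ because the output layer can be rescaled.

### 2.2 Interval Regret Matching

**Definition 2 (Interval regret matching).** Set $\tilde R_0=0$. In round $t$, play a policy matching $\tilde R_{t-1}^+$ and form the two targets

$$
\underline y_t=\tilde R_{t-1}+\rho_t,\qquad \overline y_t=\tilde R_{t-1}^++\rho_t .
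$$

Let $\mathcal Y_t$ be either the box $\{y:\underline y_t\le y\le\overline y_t\}$ or the segment joining the two targets. Choose $\tilde R_t$ to be a stationary fit to $\mathcal Y_t$. Denote its nearest point by $y_t$, its residual by $e_t$, and its feature space by $V_t$.

With the box, the loss at each index is the squared distance from the prediction to an interval. With the segment, the fit is least squares with target $\tilde R_{t-1}+c\tilde R_{t-1}^-+\rho_t$, where $c\in[0,1]$ is fitted together with the weights. In both cases only the model is carried between rounds.

**Theorem 1.** *Interval regret matching guarantees, for every comparator $x$ and every $T$,*

$$
\langle x,R_T\rangle\le\|x\|\sqrt{\sum_{t=1}^T\|\rho_t\|^2}+\sum_{t=1}^T\operatorname{dist}(x,V_t)\,\|e_t\| .
$$

*Moreover, $\sum_t\|e_t\|^2\le\sum_t\|\rho_t\|^2$. If every $\tilde R_t$ minimizes the loss over a fixed subspace $V$, then $\|e_t\|\le\operatorname{dist}(\rho_t,V)$.*

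The first term is the usual bound for tabular regret matching. The proof rests on one observation about residuals.

**Lemma 1.** *If $e$ is the residual of a stationary fit to $\mathcal Y$, then every $y'\in\mathcal Y$ satisfies $\langle y'-e,e\rangle\ge0$. Consequently, $\|y'-e\|^2+\|e\|^2\le\|y'\|^2$.*

*Proof.* Write $y'-e=v+(y'-y)$. Stationarity gives $\langle v,e\rangle=0$. Since $y$ is the projection of $v$ onto a convex set containing $y'$, we have $\langle y'-y,e\rangle\ge0$. For the second claim, expand $\|(y'-e)+e\|^2$. ∎

*Proof of Theorem 1.* The upper target controls the size of the estimate. From $y_t\le\overline y_t$ we get $\tilde R_t\le\overline y_t-e_t$, so $\|\tilde R_t^+\|\le\|\overline y_t-e_t\|$. Lemma 1 and (1) give

$$
\|\tilde R_t^+\|^2+\|e_t\|^2\le\|\overline y_t\|^2=\|\tilde R_{t-1}^+\|^2+\|\rho_t\|^2 .
$$

Summing over rounds,

$$
\|\tilde R_T^+\|^2+\sum_t\|e_t\|^2\le\sum_t\|\rho_t\|^2. \tag{2}
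$$

The lower target relates the estimate to the true regret. From $y_t\ge\underline y_t$ we get $\rho_t\le\tilde R_t-\tilde R_{t-1}+e_t$, and hence

$$
R_T\le\tilde R_T^++\sum_te_t. \tag{3}
$$

Take the inner product of (3) with $x\ge0$. Bound $\langle x,\tilde R_T^+\rangle$ by Cauchy–Schwarz and (2). Since $e_t\perp V_t$, we also have $\langle x,e_t\rangle\le\operatorname{dist}(x,V_t)\|e_t\|$.

For the last claim, let $P$ be the projection onto $V$. The candidate $\tilde R_{t-1}+P\rho_t$ lies in $V$ and is at distance $\operatorname{dist}(\rho_t,V)$ from $\underline y_t$. ∎

The estimate $\tilde R_T$ may be at distance $\Omega(T)$ from $R_T$. The theorem tolerates this because the residuals are orthogonal to the feature space. For internal regret, it says that players using fixed features satisfy every correlated equilibrium constraint in $V$ in the limit, and the other constraints up to the product term.

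The fit need not be exact. **Proofs not given in the text are in Appendix B.**

**Theorem 2.** *Fix $V$. Suppose each $\tilde R_t\in V$ minimizes $\operatorname{dist}(\cdot,\mathcal Y_t)^2$ over $V$ up to an additive error $\zeta^2$. Then every comparator satisfies*

$$
\langle x,R_T\rangle\le\|x\|\Big(\sqrt{\textstyle\sum_t\|\rho_t\|^2}+2T\zeta\Big)+\operatorname{dist}(x,V)\sum_t\operatorname{dist}(\rho_t,V).
$$

### 2.3 Bounds for Other Link Functions

#### 2.3.1 Polynomial and Exponential

Take $\nu\equiv1$ and a fixed $V$ with projection $P$. A **Gordon triple** $(G,g,\gamma)$ satisfies $G(z+w)\le G(z)+\langle g(z),w\rangle+\gamma(w)$ for all $z,w$. The polynomial and exponential links arise from such triples (Appendix A).

The least-squares estimate $PR_t$ is the shortest vector $z$ with $Pz=PR_t$. We add one constraint: the estimate must obey the tabular regret bound.

**Theorem 3.** *Let $(G,g,\gamma)$ be a Gordon triple with $G$ continuous and $g\ge0$. Suppose $\gamma(\rho_t)\le\Gamma$ for all $t$. Let $\tilde R_t$ be a shortest vector in*

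$$
C_t=\{z:\ Pz=PR_t,\ G(z)\le G(0)+t\Gamma\},
$$

*and in round $t$ play a policy matching $g(\tilde R_{t-1})$. Then every $C_t$ is nonempty, and every comparator satisfies*

$$
\langle x,R_T\rangle\le\langle x,\tilde R_T\rangle+2\operatorname{dist}(x,V)\sum_t\operatorname{dist}(\rho_t,V).
$$

This rule stores only $PR_t$ and $t$. The constraint on $G$ bounds $\langle x,\tilde R_T\rangle$ as in the tabular analysis. For example, if $|\rho_t(j)|\le2U$, the exponential link with temperature $\tau$ gives

$$
\langle x,\tilde R_T\rangle\le\|x\|_1\big(\tau\ln|\mathcal J|+2U^2T/\tau\big).
$$

#### 2.3.2 Projection

The ReLU is projection onto the nonnegative orthant. The same idea works for any convex set, where the two targets are the lazy and greedy gradient steps of [15].

**Theorem 4.** *Let $K$ be nonempty, closed and convex. Let $q_1,q_2,\dots$ be reward vectors, $\eta>0$, and $v_0=0$. In round $t$, play the projection $p_t$ of $v_{t-1}$ onto $K$. Let $v_t$ be a stationary fit to the segment from $v_{t-1}+\eta q_t$ to $p_t+\eta q_t$, with residual $e_t$ and feature space $V_t$. Then every $x\in K$ satisfies*

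$$
\sum_t\langle x-p_t,q_t\rangle\le\frac{\|x\|^2}{2\eta}+\frac\eta2\sum_t\|q_t\|^2+\frac1\eta\sum_t\operatorname{dist}(x,V_t)\|e_t\| .
$$

*For exact fits over a fixed $V$, $\|e_t\|/\eta\le\operatorname{dist}(q_t,V)$.*

For a player who acts once, $K$ is a product of simplices and the link is sparsemax [20]. The second factor then measures the error in predicting action values alone.

## 3 Extensive-Form Games

### 3.1 Background

Consider a finite two-player zero-sum game with perfect recall and utilities in $[-U,U]$. For a given player, let $\mathcal J$ be the set of pairs $(s,a)$ of an information state and an action.

The **realization plan** $x$ of a policy assigns to $(s,a)$ the product of the player's own action probabilities on the path up to and including $a$. Player $i$'s plans form a polytope $X_i\subset\mathbb R_+^{\mathcal J}$. Player 1's expected utility $r(x_1,x_2)$ is affine in each argument. The **exploitability** $\operatorname{expl}(x_1)$ is the value of the game minus $\min_{x_2}r(x_1,x_2)$.

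We call a learner **sound for $V$** if its average regret against every realization plan in $V$ vanishes, for every sequence of opponents. When $V$ is spanned by the bucket–action indicators of a perfect-recall abstraction, these plans are exactly the abstract strategies.

### 3.2 Counterfactual Regret Minimization

Let $\ell(x)=\ell_0+\sum_{s,a}\ell(s,a)x(s,a)$ be an affine objective and let $\sigma$ be a policy. Define recursively

$$
q(s,a)=\ell(s,a)+\sum_{s'}q(s'),\qquad q(s)=\sum_a\sigma(s,a)q(s,a),\qquad\bar\rho(s,a)=q(s,a)-q(s),
$$

where $s'$ ranges over the player's states that immediately follow $(s,a)$. When $\ell$ is the utility against a fixed opponent, these are the **counterfactual values** and **counterfactual regrets**.

A policy matches $Y\ge0$ if $\sigma(s,\cdot)\propto Y(s,\cdot)$ wherever $Y(s,\cdot)\ne0$. The CFR decomposition [1, 21] can be written as an identity.

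**Lemma 2.** *If $x^\sigma$ is the plan of $\sigma$, then $\ell(x)-\ell(x^\sigma)=\langle x,\rho\rangle$ for every plan $x$.*

Realization plans are therefore comparators in the sense of Section 2.

### 3.3 $f$-RCFR

Suppose the player acts once, at a state in $\mathcal S$, choosing from a common set of at least two actions. There is one linear model per action. The models share weights $\nu(s)$ and state features spanning $W\subseteq\mathbb R^{\mathcal S}$, with $\mathbf 1\in W$. Thus $V=\{v:v(\cdot,a)\in W\text{ for all }a\}$.

Least-squares $f$-RCFR plays $\sigma_{t+1}(s,\cdot)\propto f\big((PR_t)(s,\cdot)\big)$, and plays uniformly when this vector is zero. The link is either $f(z)=(z^+)^{p-1}$ with $p>1$, or $f(z)=e^{z/\tau}$ with $\tau=\sqrt T$.

**Theorem 5.** *For each of these links, the following are equivalent.*

1. *$W$ is an abstraction: it consists of all functions that are constant on the cells of some partition of $\mathcal S$.*
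2. *$f$-RCFR is sound for $V$ in every game on these states.*
3. *In every one-player game where all states have positive probability and one action is strictly best at all states, the average probability of that action tends to one at every state.*

The counterexample in the proof works at every temperature. It needs only a negative entry in the matrix that maps targets to fitted values, so it also applies to ridge regression whenever that matrix has one. Negative regression weights are a known source of instability in fitted value iteration [19].

### 3.4 Interval RCFR

**Interval RCFR** applies Definition 2 to counterfactual regrets. Its policies have the same normalized ReLU form as those of RCFR. Let $x_{i,t}$ be player $i$'s plan in round $t$, and let $L$ bound every $\|\rho_t\|$. Define

$$
b_i(x)=\frac{L\|x\|}{\sqrt T}+\frac1T\sum_{t=1}^T\operatorname{dist}(x,V_{i,t})\,\|e_{i,t}\| .
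$$

**Corollary 1.** *Interval RCFR has the following guarantees.*

*(a) Self-play. The average plans $\bar x_1,\bar x_2$ satisfy, for all $x_1\in X_1$ and $x_2\in X_2$,*

$$
r(x_1,\bar x_2)-r(\bar x_1,x_2)\le b_1(x_1)+b_2(x_2).
$$

*(b) Best responses. If player 2 best responds in every round, then*

$$
\frac1T\sum_t\operatorname{expl}(x_{1,t})\le\min_{x\in X_1}\big\{\operatorname{expl}(x)+b_1(x)\big\}.
$$

*(c) Regularized self-play. Let $\kappa>0$, and let $(x_1^*,x_2^*)$ be the saddle point of $r(x_1,x_2)-\frac\kappa2\|x_1\|^2+\frac\kappa2\|x_2\|^2$. Suppose each player subtracts $\kappa\langle x_{i,t},\cdot\rangle$ from its objective in round $t$. Then*

$$
\frac1T\sum_t\sum_{i=1}^2\|x_{i,t}-x_i^*\|^2\le\frac{b_1(x_1^*)+b_2(x_2^*)}{\kappa}.
$$

*Proof.* By Lemma 2 and Theorem 1, player $i$'s average regret against $x$ is at most $b_i(x)$. Adding the two players' regrets gives (a).

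In (b), the regret in round $t$ is $r(x,x_{2,t})-r(x_{1,t},x_{2,t})$. This is at least $\operatorname{expl}(x_{1,t})-\operatorname{expl}(x)$.

In (c), the two regrets against the saddle point in round $t$ add up to

$$
r(x_1^*,x_{2,t})-r(x_{1,t},x_2^*)+\kappa\sum_i\langle x_{i,t},x_{i,t}-x_i^*\rangle .
$$

First-order optimality of the saddle point gives

$$
r(x_1^*,x_{2,t})-r(x_{1,t},x_2^*)\ge-\kappa\sum_i\langle x_i^*,x_{i,t}-x_i^*\rangle .
$$

The sum of regrets is therefore at least $\kappa\sum_i\|x_{i,t}-x_i^*\|^2$. ∎

Part (b) extends the guarantee of [2] from abstractions to arbitrary features. Part (c) uses the standard device of regularizing the game, as in [25]. Its only representational requirement is that the solution be near the feature space. In both parts a randomly chosen iterate is good in expectation, so no average policy has to be stored.

The corollary also applies to an existing algorithm. If $V$ comes from any abstraction, including one with imperfect recall, then $\tilde R_{t-1}^-\in V$. Both $P\underline y_t$ and $P\overline y_t$ are then exact fits to the segment. CFR on such an abstraction, with regret matching or regret matching$^+$, therefore satisfies the product bound.

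The regression does not require a pass over all states. A **sampled tree** is obtained by drawing one outcome at each chance node [1]. Let $M$ bound its size, which does not depend on how many outcomes the chance nodes have. Let $\nu(s,a)$ be the sum of the chance probabilities of the histories in $s$, omitting states where this is zero.

**Corollary 2.** *Suppose $V$ is spanned by $d$ features with values in $[-1,1]$, whose Gram matrix has smallest eigenvalue at least $\lambda$. Suppose the features and the opponent's policy can be evaluated at any given state. For $\zeta\le1$, segment fits meeting the hypothesis of Theorem 2 in all $T$ rounds can be computed, with probability $1-\beta$, using*

$$
\operatorname{poly}\big(d,M,U,T,1/\lambda,1/\zeta,\log(1/\beta)\big)
$$

*sampled trees and arithmetic operations. The same holds in regularized self-play with $U+\kappa M$ in place of $U$.*

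Thus a regularized equilibrium that lies in $V$ can be approximated in time with no dependence on the number of information states beyond $M$.

## 4 Lower Bounds

### 4.1 The Product Is Optimal

Consider $m$ equally likely states with one binary decision each, and take $\nu\equiv1/m$. A learner has **$S$ bits of memory** if its policy in each round is determined by the round number, its random seed, and $S$ bits computed from the past.

**Theorem 6.** *Let $V$ contain the constant vector, and let $\varepsilon>0$ and $0<D\le1/\sqrt2$. For every learner with $S$ bits of memory, there are a fixed reward function and a strategy $x$ such that $\operatorname{dist}(x,V)\le D$, $\operatorname{dist}(\rho_t,V)\le\varepsilon$ for all $t$, and*

$$
\frac1T\,\mathbb E\langle x,R_T\rangle\ge\frac{\varepsilon}{\sqrt2}\Big(D-\sqrt{S/m}\Big).
$$

Theorem 1 gives $\varepsilon D$ in the limit. No learner with $o(m)$ bits can improve on this by more than a factor of $\sqrt2$, whatever its link or loss.

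### 4.2 Larger Comparator Classes Are Hard

Corollary 1 measures the distance from a *realization plan* to $V$. Two weaker assumptions are natural. The policy might be a normalized ReLU of a linear function, or its action probabilities might be linear.

The second case reduces to ours at a price. If the player makes at most $H$ decisions, the plan is a polynomial of degree at most $H$ in the $d$ weights. All such plans therefore lie in one subspace of dimension at most $\binom{d+H}{H}$. We show that a price of this kind is necessary, and that the first case is hard even with one decision per player.

A (correlational) **statistical query** is a function $\psi$ of the terminal history with $\mathbb E\psi^2\le1$ under uniformly random play. It returns $\mathbb E[\psi\cdot\text{payoff}]$ up to a tolerance $\xi$. Policy gradients and gradients of squared regression losses depend on payoffs only through such expectations. So does the algorithm of Corollary 2.

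In the games below, each player privately receives a uniform $s\in\{\pm1\}^n$ and has actions $\pm1$. The features are $(1,s_1,\dots,s_n)$, with separate weights for each action and turn.

**Theorem 7.** *Let $k\ge3$ be odd and let $n\ge32k$. There are two families of games with payoffs in $[-1,1]$ such that the following holds for every randomized algorithm making $Q$ queries, where $Q/\xi^2\le\binom nk/64$.*

*(a) The first family consists of zero-sum games with one simultaneous move. Each has a unique equilibrium, whose policies are normalized ReLUs of linear functions and whose action values are exactly linear. For some game and some valid query answers, the algorithm's output has expected exploitability at least $1/(13\sqrt k)$.*

*(b) The second family consists of one-player games with $k$ turns. In each, a policy with linear action probabilities attains the optimal value $1$. For some game and some valid query answers, the algorithm's output has expected value at most $1/2$.*

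With $k$ near $n/32$, part (a) is exponential in the number of features, although $M$ is constant. Its equilibrium is strict, with action gaps $\Omega(k^{-3/2})$, so it also solves the regularized game for inverse-polynomial $\kappa$. If its plans lay in $V$, Corollaries 1 and 2 would find it in polynomial time.

## 5 Conclusions

Least-squares $f$-RCFR inherits the soundness of abstraction only when it is an abstraction, and changing the link does not help. Fitting the interval between two familiar targets gives soundness for every feature space. It also replaces the approximation error by a product of two errors, which is optimal up to a constant.

These results have limits. The resid
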